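\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Not}[Thm]{Notation}
\newtheorem{Ex}[Thm]{Example}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Inc}{Inc}

\title{Existence and Realization of Matroids with Graph Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

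\begin{document}
\maketitle

\begin{abstract}
We study matroids on the edges of the infinite complete graph in which independence depends only on the isomorphism type of a graph. Király, Rosen and Theran asked which collections of graphs occur as circuits of such matroids. We treat this question for (a) linear matroids, which include all algebraic matroids in characteristic zero, and (b) arbitrary matroids.

For (a), we prove that every non-free such matroid is the row matroid of a \emph{generalized rigidity matrix}. The matrix is given by finitely many polynomials, evaluated at generic points of an irreducible variety, one point per vertex. Hence there are only countably many of these matroids, and each has a randomized polynomial-time independence test. We also prove that each is the unique maximal one with finitely many prescribed circuits, and that existence with finitely many prescribed circuits is \emph{decidable}.

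For (b), the same existence problem is \emph{undecidable}: no algorithm tells whether a finite set of connected graphs is contained in a matroidal family in the sense of Simões-Pereira.
\end{abstract}

\section{Introduction}

\subsection{Graph Symmetry and Geometry}

In framework rigidity and in low-rank matrix completion, whether a set of measurements is independent depends only on an unlabelled graph. Király, Rosen and Theran~\cite{KRT} made this property into the definition of a \emph{graph matroid limit}, and showed that it alone governs the growth of the rank function. The same objects are Kalai's symmetric matroids~\cite{Kal90}. Those whose circuits are connected are the \emph{matroidal families} of Simões-Pereira~\cite{SP}.

The geometric examples share one recipe. A generic point is attached to each vertex, and the vector of an edge is computed from its two end points by a fixed formula. The definition of a graph matroid limit mentions neither points nor formulae, and a representation need not share any symmetry of its matroid. So one may ask:
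\begin{center}
\emph{Does every realizable matroid with graph symmetry come from a \textbf{geometry}?}
\end{center}

\subsection{Prescribing Circuits}

A second question is posed as widely open in~\cite[Section 2.3]{KRT}:
\begin{center}
\emph{Which finite or infinite sets of graphs can be \textbf{circuits} of a graph matroid limit?}
\end{center}
For bipartite graphs with one side of bounded size, \cite{KRT} shows that a limit has finitely many circuit graphs. Without that bound there are usually infinitely many, and Schmidt~\cite{Sch} constructed uncountably many matroidal families.

\subsection{Main Contributions}
\begin{itemize}
\item We answer the first question affirmatively for all linear graph matroid limits, over every field and with any rank function. This includes all limits that are algebraic in characteristic zero.
\item We prove that, among linear limits, every infinite set of prescribed dependencies follows from a finite subset. This also holds for two-sided bipartite limits and for hypergraphs.
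\item We prove that the second question, for finite sets of graphs, is decidable for linear matroidal families and undecidable for arbitrary ones.
\end{itemize}

\subsection{Context and Novelty}

\subsubsection{Realizations}
The closest work is Tyomkyn's~\cite{Tyo1,Tyo2}. He shows that linear abstract $2$-rigidity and birigidity matroids are represented by the standard matrices, and that there are exactly two linear $2$-rigidity families. His results are more explicit than ours, and they use the particular rank functions of those matroids. We assume nothing about the rank function. Garamvölgyi~\cite{Gar} suggested that restricting the joints to subvarieties gives uncountably many rigidity families in each dimension $d\ge2$. Tyomkyn's work excludes this for $d=2$, and Corollary~\ref{Cor:count} excludes it for all $d$.

\subsubsection{Maximality}
Jackson and Tanigawa~\cite{JT24} proposed describing geometric matroids as the unique maximal matroids with a few prescribed circuits. This succeeds for $3$-dimensional rigidity~\cite{CJT,JT26}. Bulavka and Tancer~\cite{BT} refuted the proposed lists for hyperconnectivity in dimension at least $3$ and for rigidity in dimension at least $5$. They left open whether some finite list works. We show that a finite list works for \emph{every} linear limit, provided that the competing matroids are linear limits too. We make no claim about arbitrary competitors.

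\subsubsection{Undecidability}
Dewar and Vermant~\cite{DV} found symmetric abstract $2$-rigidity matroids that extend to no $2$-rigidity family. Undecidability is known for certain kinds of representability of a finite matroid, by Kühne and Yashfe~\cite{KY}, who use the word problem, and by Boege and Yashfe~\cite{BY}. In our setting the purely combinatorial problem is the undecidable one, and asking for a representation makes it decidable. Our construction combines Schmidt's idea of adding circuits to a count matroid with balance in group-labelled graphs~\cite{Zas,IT}.

\subsubsection{Methods}
The structure theorem is modelled on the Aldous--Hoover theorem for exchangeable arrays; see~\cite{Kall}. It uses elementary forms of standard facts on indiscernible sequences in fields; see~\cite{Mar}. Its first step is the staircase basis of~\cite{KRT}, or the star basis of~\cite{Tyo2}, and its last step places generic points on flats as in~\cite{Lov}. The basis theorem uses Ritt's characteristic sets~\cite{Ritt} and the well-quasi-ordering of increasing maps familiar from~\cite{AH,HS}.

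\subsection{A Reading Guide to the Main Theorems}

Section~\ref{sec:structure} defines a \emph{template}, which is a finite recipe for a generalized rigidity matrix.

\medskip\noindent\textbf{Theorem \ref{Thm:structure} (informal).}
\emph{The non-free linear graph matroid limits are exactly the matroids of templates.}

\medskip\noindent Section~\ref{sec:basis} deals with infinite sets of circuits.

\medskip\noindent\textbf{Theorem \ref{Thm:basis} (informal).}
\emph{For any set of graphs, dependence of finitely many of them forces dependence of all of them in every linear limit. Only finitely many linear limits are maximal with these dependencies.}

\medskip\noindent Section~\ref{sec:decide} deals with finite sets of circuits.

\medskip\noindent\textbf{Theorems \ref{Thm:decidable} and \ref{Thm:undecidable} (informal).}
\emph{It is decidable whether a finite set of graphs is contained in a linear matroidal family. It is undecidable whether it is contained in a matroidal family.}

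\medskip\noindent The undecidability proof needs only Lemma~\ref{Lem:growth} from the earlier sections. Our positive results do not cover algebraic matroids in positive characteristic that are not linear.

\section{Graph Matroid Limits and Spreadable Arrays}

\subsection{Preliminaries}

\begin{Not}
Write $\NN=\{1,2,\dots\}$, and $K_T$ for the set of pairs in $T$. A \emph{graph} is a finite set $G\subseteq K_\NN$, and $V(G)$ is the set of vertices it covers. A \emph{graph matroid limit} is a finitary matroid $\M$ on $K_\NN$ that is invariant under permutations of $\NN$. Its restriction to $K_n=K_{[n]}$ is $\M_n$. It is a \emph{matroidal family} if all its circuits are connected graphs. We write $\M'\le\M$ if every set independent in $\M'$ is independent in $\M$.
\end{Not}

\begin{Def}
We call $\M$ \emph{linear} if every $\M_n$ is representable over some field. It is linear \emph{in a given characteristic} if all these fields can be taken of that characteristic.
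\end{Def}

Taking an ultraproduct, a linear $\M$ is representable over a single field, of the given characteristic if one is specified. By Ingleton's theorem~\cite{Ing}, $\M$ is linear in characteristic zero if and only if every $\M_n$ is algebraic over a field of characteristic zero.

The next lemma is well known~\cite{Kal90,KRT,Gar}.

\begin{Lem}\label{Lem:growth}
Let $\M$ be a non-free graph matroid limit. Let $\rho+1$ be the least degree of a vertex in a circuit, attained in a circuit $C$ with $\kappa+1$ vertices.
\begin{itemize}
\item[(i)] In any graph, the edges at a vertex of degree at most $\rho$ are coloops.
\item[(ii)] If $|Z|\ge\kappa$ and $i\notin Z$, then $K_Z$ and any $\rho$ edges from $i$ to $Z$ span $K_{Z\cup\{i\}}$.
\end{itemize}
\end{Lem}
\begin{proof}
Part (i) is the definition of $\rho$. For (ii), any $\rho+1$ edges from $i$ to $Z$ can be completed to a copy of $C$ by edges of $K_Z$.
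\end{proof}

Thus $\rk K_n-\rho n$ is constant for $n\ge\kappa$. The number $\rho$ is the \emph{average rank} of $\M$.

\subsection{Spreadable Arrays}

Fix finitely many \emph{sorts} $t$, each with an arity $a_t$. Let $R=\ZZ[x_{I,t}]$, where $I$ runs over the $a_t$-subsets of $\NN$. The monoid $\Inc$ of strictly increasing maps $\NN\to\NN$ acts on $R$ through the indices.

An \emph{array} $z=(z_{I,t})$ in a field has a prime ideal of relations $P(z)\subset R$, and every prime arises in this way. For $\pi\in\Inc$, the subarray $(z_{\pi I,t})$ has the prime $\pi^{-1}P(z)$. We give the set of primes the topology induced from $\{0,1\}^R$. It is compact and metrizable, and each condition $f\in P$ is both open and closed.

\begin{Def}
A prime $P$ is \emph{spreadable} if $\pi^{-1}P=P$ for all $\pi\in\Inc$. An array is spreadable if its prime is.
\end{Def}

Any two finite sets of equal size have a common image under $\Inc$. So $z$ is spreadable exactly when the truth of $f(z)=0$ is unaffected by order-preserving relabellings of the indices in $f$.

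\begin{Lem}\label{Lem:ramsey}
For every prime $P$, the closure of $\{\pi^{-1}P:\pi\in\Inc\}$ contains a spreadable prime.
\end{Lem}
\begin{proof}
Enumerate $R=\{f_1,f_2,\dots\}$. Fix $m$, and let $[n]$ contain all indices in $f_1,\dots,f_m$. For $\sigma\in\Inc$, the set $\{l\le m:\sigma f_l\in P\}$ depends only on $\sigma[n]$. This is a finite colouring of the $n$-subsets of $\NN$. Let $\pi_m$ enumerate an infinite homogeneous set, given by Ramsey's theorem. Then $f_l\in\pi_m^{-1}P$ if and only if $\sigma f_l\in\pi_m^{-1}P$, for all $l\le m$ and all $\sigma$. Any accumulation point of the sequence $\pi_m^{-1}P$ is spreadable.
\end{proof}

\begin{Lem}\label{Lem:swap}
Let $(z_e)_{e\in K_\NN}$ be a spreadable array of tuples. Let $a<b$ be consecutive elements of a finite set $T$, and let $\tau$ be their transposition. Then $z_e\mapsto z_{\tau e}$ defines an automorphism of the field generated by the $z_e$ with $e\in K_T\setminus\{ab\}$.
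\end{Lem}
\begin{proof}
Put $T'=T\setminus\{a,b\}$, $w=(z_e)_{e\in K_{T'}}$ and $y_s=(z_{st})_{t\in T'}$. We must show that $f(w,y_a,y_b)$ and $f(w,y_b,y_a)$ vanish together, for every integer polynomial $f$. Suppose, without loss of generality, that only the first vanishes.

By spreadability, we may relabel $T$ so that the gap of $T'$ containing $a,b$ contains integers $s_1<\dots<s_{2N}$, with $N$ as large as we like. The $N\times N$ matrix with entries $f(w,y_{s_{2i}},y_{s_{2j-1}})$ is then triangular with non-zero diagonal. But its rank is at most the number of monomials of $f$, a contradiction.
\end{proof}

\section{The Structure of Linear Graph Matroids}\label{sec:structure}

\subsection{Templates}

\begin{Not}
Let $d,c\ge0$ and let $\Omega$ be a field. The space $\Omega^c\oplus\bigoplus_{i\in\NN}\Omega^d$ has a \emph{common block} and a \emph{block $i$} for each vertex $i$. For $z=(\alpha,\beta,\gamma)\in\Omega^d\times\Omega^d\times\Omega^c$ and $i\ne j$, let $[z]_{ij}$ be the vector with $\alpha$ in block $i$, $\beta$ in block $j$, $\gamma$ in the common block, and zeros elsewhere.
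\end{Not}

\begin{Def}
A \emph{template} $\calT$ of type $(d,c)$ consists of an algebraically closed field $k$ of finite transcendence degree over its prime field, an irreducible affine $k$-variety $X$, and polynomial maps
\[
\varphi_1,\dots,\varphi_m:X\times X\longrightarrow k^d\times k^d\times k^c .
\]
Let $p_1,p_2,\dots$ be independent generic points of $X$ over $k$, and let $q_{ijt}$ be further indeterminates. The matroid $\M(\calT)$ is the linear matroid of the vectors
\begin{equation}\label{eq:row}
w_{ij}=\sum_{t=1}^m\Big(q_{ijt}\,[\varphi_t(p_i,p_j)]_{ij}+q_{jit}\,[\varphi_t(p_j,p_i)]_{ji}\Big).
\end{equation}
The template is \emph{non-degenerate} if the components of $w_{12},\dots,w_{1,d+1}$ in block $1$ are linearly independent.
\end{Def}

\begin{Ex}
Take $X=k^d$, $c=0$ and $m=1$. The map $\varphi(p,p')=(p-p',p'-p)$ gives the rigidity matroid. The map $(p',p)$ gives the symmetric determinantal matroid on the off-diagonal entries, and $(p',-p)$ gives Kalai's hyperconnectivity matroid. Here $k$ has characteristic zero.
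\end{Ex}

\begin{Rem}\label{Rem:template}
The construction is symmetric in the vertices and $\rk K_n\le dn+c$. So $\M(\calT)$ is a non-free linear graph matroid limit. If $\calT$ is non-degenerate, no circuit has a vertex of degree at most $d$, and the average rank is $d$. If $c=0$, vertex-disjoint graphs use disjoint blocks, so $\M(\calT)$ is a matroidal family.
\end{Rem}

\subsection{The Structure Theorem}

\begin{Thm}\label{Thm:structure}
Let $\M$ be a non-free linear graph matroid limit of average rank $\rho$. Then $\M=\M(\calT)$ for a non-degenerate template $\calT$ of some type $(\rho,c)$. The template can be chosen in any characteristic in which $\M$ is linear. If $\M$ is a matroidal family, one can take $c=0$.
\end{Thm}

The idea is to replace the vector of an edge $e$ by the subspace $L_e$ to which the circuits through $e$ confine it. This subspace is determined by the edges from the ends of $e$ to a fixed finite set of vertices. Those edges become the coordinates on $X$.

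\begin{proof}
\textbf{Step 1: a spreadable representation in block form.}
Fix a representation of $\M$, and rename the vertex set as $Z\sqcup\NN$ with $|Z|=\kappa$. Let $B_0$ be a basis of $K_Z$ and put $c=|B_0|$. For $i\in\NN$, let $B_i$ consist of $\rho$ edges from $i$ to $Z$. By Lemma~\ref{Lem:growth}, the union of all these sets is a basis, and $B_0\cup B_i\cup B_j$ spans $K_{Z\cup\{i,j\}}$. In this basis the restriction to $K_\NN$, which is again $\M$, is represented by vectors
\[
v_{ij}=[z_{ij}]_{ij}\qquad(i<j).
\]

For distinct $i,j_1,\dots,j_\rho$, the edges $ij_1,\dots,ij_\rho$ are independent modulo $K_{Z\cup\{j_1,\dots,j_\rho\}}$. That clique spans the common block and the blocks $j_l$. Hence
\begin{equation}\label{eq:nondeg}
\text{any $\rho$ edges at a vertex $i$ have linearly independent components in block $i$.}
\end{equation}
If all circuits are connected, the spans of $K_Z$ and $K_\NN$ meet trivially. In that case we delete the common block and put $c=0$.

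Representing $\M$, satisfying \eqref{eq:nondeg}, and having a given characteristic are closed conditions on $P(z)$, and they pass to subarrays. By Lemma~\ref{Lem:ramsey} we may assume that $z$ is spreadable, with entries in an algebraically closed field $\Omega$.

\medskip\noindent\textbf{Step 2: the subspace of an edge.}
For a graph $G$ write $\spn G=\spn\{v_f:f\in G\}$. For $e=ij$, let $U_e$ be the sum of the common block and the blocks $i$ and $j$. For a finite set $T\supseteq e$, put
\[
L_e^T=U_e\cap\bigcap_{C}\spn C,
\]
where $C$ runs over the circuits with $e\in C\subseteq K_T$. Then $v_e\in L_e^T$. We claim that $\dim L_e^T$ depends only on $|T|$.

Let $a,b,\tau$ be as in Lemma~\ref{Lem:swap}, and let $\sigma$ be the resulting automorphism of the field $F$ generated by the $z_f$, $f\in K_T\setminus\{ab\}$. Let $\tilde\sigma$ act on vectors over $F$ by applying $\sigma$ to the coordinates and exchanging the blocks $a$ and $b$. Every other element of $T$ lies on the same side of $a$ as of $b$. Therefore $\tilde\sigma v_f=v_{\tau f}$ for $f\in K_T\setminus\{ab\}$.

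For a \emph{circuit} $C\subseteq K_T$ we have $\spn C=\spn(C\setminus\{ab\})$. Since $\M$ is symmetric, $\tau C$ is a circuit too. So $\spn C$ is defined over $F$, and $\tilde\sigma$ maps its $F$-points onto those of $\spn\tau C$. It follows that $L_e^T$ is defined over $F$ and, on $F$-points,
\begin{equation}\label{eq:swap}
\tilde\sigma L_e^T=L_{\tau e}^T .
\end{equation}
Such transpositions generate the symmetric group of $T$, so $\dim L_e^T$ does not depend on $e\in K_T$. Spreadability now gives the claim.

The spaces $L_e^T$ decrease as $T$ grows. Choose $s$ such that their dimension is constant for $|T|\ge s+2$. Comparing two such sets $T$ with their union, we see that they give the same space, which we call $L_e$. Thus
\begin{equation}\label{eq:confine}
v_e\in L_e\subseteq\spn C\qquad\text{for every circuit $C$ containing $e$.}
\end{equation}

\medskip\noindent\textbf{Step 3: the polynomials.}
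Let $k_0$ be the field generated by the $z_f$ with $f\in K_s$. For $i>s$ put
\[
p_i=(z_{1i},\dots,z_{si}).
\]
For $s<i<j$, apply Step 2 to $T=[s]\cup\{i,j\}$ and $ab=ij$. It shows that $L_{ij}$ is defined over $F=k_0(p_i,p_j)$. Choose a basis over $F$ for one pair $i<j$ and clear denominators. This gives polynomial maps $\varphi_1,\dots,\varphi_m$ over $k_0$ such that the vectors $[\varphi_t(p_i,p_j)]_{ij}$ span $L_{ij}$. By spreadability, the same maps work for all $s<i<j$.

Here $\sigma$ fixes $k_0$ and exchanges $p_i$ with $p_j$. So \eqref{eq:swap} shows that the vectors $[\varphi_t(p_j,p_i)]_{ji}$ also lie in $L_{ij}$.

\medskip\noindent\textbf{Step 4: the variety.}
For $n\ge s$, let $F_n=k_0(p_{s+1},\dots,p_n)$, and let $\delta_n$ be the transcendence degree of $p_{n+1}$ over $F_n$. By spreadability, $p_{n+2}$ also has transcendence degree $\delta_n$ over $F_n$, so $\delta_{n+1}\le\delta_n$. Fix $n$ from which this sequence has a constant value $\delta$, and let $k\subseteq\Omega$ be the algebraic closure of $F_n$.

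All $p_i$ with $i>n$ have the same prime ideal over $F_n$, and only finitely many primes over $k$ lie above it. So there is an infinite set $I$ of indices $i>n$ for which $p_i$ is a generic point of one irreducible $k$-variety $X$, of dimension $\delta$. By the choice of $n$, any $l$ of these points together have transcendence degree $l\delta$ over $k$. They are therefore independent generic points of $X$.

\medskip\noindent\textbf{Step 5: comparing the matroids.}
Let $\calT=(k,X,\varphi_1,\dots,\varphi_m)$, and form the vectors \eqref{eq:row} for $i,j\in I$. By Step 3, $w_e$ is a generic element of $L_e$.

The indeterminates $q$ can be specialized so that every $w_e$ becomes $v_e$. Hence every independent graph of $\M$ is independent in $\M(\calT)$, and $\calT$ is non-degenerate by \eqref{eq:nondeg}. Conversely, let $C\subseteq K_I$ be a circuit of $\M$. By \eqref{eq:confine}, all $w_e$ with $e\in C$ lie in the scalar extension of $\spn C$, which has dimension $|C|-1$. So $C$ is dependent in $\M(\calT)$. Every graph has a copy in $K_I$, and therefore $\M=\M(\calT)$.
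\end{proof}

\subsection{Countability and Independence Testing}

\begin{Cor}\label{Cor:count}
There are only countably many linear graph matroid limits.
\end{Cor}
\begin{proof}
Up to isomorphism there are countably many fields $k$, and each carries countably many templates.
\end{proof}

In particular, all but countably many of Schmidt's families have a finite restriction that is representable over no field.

\begin{Cor}
For each linear graph matroid limit, independence can be tested in randomized polynomial time with one-sided error.
\end{Cor}
\begin{proof}
The free matroid needs no test, so fix a template. Let $G$ have $n$ vertices, and let $A$ be the matrix with rows $w_e$, $e\in G$. Let $B$ be a $(dn+c)\times|G|$ matrix of indeterminates. Then $G$ is independent if and only if $\Delta(p,q,B)=\det(AB)$ is non-zero. Its degree is at most some $D=O(|G|)$.

Fix a smooth point of $X$ and the power series parametrization $\psi(u)$ given there by the implicit function theorem. By Bézout's theorem, a non-zero function of degree at most $D$ on $X$ vanishes at that point to order at most $D\deg X$. So Taylor expansion to this order is injective on such functions, and so is its $n$-th tensor power. With $N=nD\deg X+1$, we conclude that $\Delta\ne0$ if and only if
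\[
\Delta\big(\psi(\varepsilon u_1),\dots,\psi(\varepsilon u_n),q,B\big)\not\equiv0\pmod{\varepsilon^N}.
\]

The coefficients in $\varepsilon$ are polynomials in $u,q,B$ of degree at most $N+D$. Apply the Schwartz--Zippel test, using as values random $0/1$-polynomials of degree $O(\log n)$ in one new indeterminate, and compute the determinant without divisions. The coefficients of $\psi$ up to order $N$ are integer polynomials of degree and bit length $O(N)$ in finitely many fixed elements of $k$. So the computation handles expressions of polynomial size in a fixed finitely generated field.
\end{proof}

\section{Finiteness of Circuit Conditions}\label{sec:basis}

\subsection{Characteristic Sets}

We need Ritt's argument in the following form.

\begin{Lem}\label{Lem:ritt}
Every spreadable prime $P\subset R$ has a neighbourhood in which all spreadable primes contain $P$.
\end{Lem}
\begin{proof}
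Order finite sets colexicographically: $I<J$ if the largest element of their symmetric difference lies in $J$. Order the variables $x_{I,t}$ by $I$ and then by $t$. This is a well-order preserved by $\Inc$.

For a variable $x$, consider the $f\in P$ which involve only variables $\le x$ and whose leading coefficient in $x$ is not in $P$. Let $\mu(x)$ be their least degree in $x$, or $\infty$ if there are none. Then $\mu(\pi x)\le\mu(x)$ for $\pi\in\Inc$. Moreover:
\begin{itemize}
\item[($*$)] if $g\in P$ involves only variables $\le x$ and $\deg_xg<\mu(x)$, then all coefficients of $g$ as a polynomial in $x$ lie in $P$.
\end{itemize}

A set $\{i_1<i_2<\dots\}$ is mapped to another by an element of $\Inc$ exactly when its gap vector $(i_1,i_2-i_1,\dots)$ is componentwise at most that of the other. Apply Dickson's lemma, sort by sort, to the gap vectors extended by the coordinate $\mu$. We get variables $x_1,\dots,x_m$ such that every $y$ with $\mu(y)<\infty$ is of the form $\pi x_l$ with $\mu(x_l)\le\mu(y)$, and hence $\mu(x_l)=\mu(y)$. Let $f_l\in P$ attain $\mu(x_l)$, with leading coefficient $h_l\notin P$.

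Let $Q$ be a spreadable prime which contains all $f_l$ and a generator of $P\cap\ZZ$, and contains no $h_l$. We show that every $g\in P$ lies in $Q$, by induction on its largest variable $y$. Constants are covered by assumption. If $\mu(y)=\infty$, use ($*$). Otherwise write $y=\pi x_l$ as above. Pseudo-division gives
\[
(\pi h_l)^a\,g=b\cdot\pi f_l+g',\qquad\deg_yg'<\mu(y),
\]
where $g'\in P$ involves only variables $\le y$. By ($*$) and induction, $g'\in Q$. Since $\pi f_l\in Q$ and $\pi h_l\notin Q$, we get $g\in Q$.
\end{proof}

\subsection{The Basis Theorem}

To cover several symmetries at once, call a finitary matroid on $\binom{\NN}{h}$ \emph{ordered} if the dependence of a finite set is unaffected by order-preserving relabellings of its vertices. Define $\M_n$ and linearity as before.

\begin{Prop}\label{Prop:local}
For every linear ordered matroid $\M$ there is an $n$ such that every linear ordered matroid $\M'$ with $\M'_n=\M_n$ satisfies $\M'\le\M$.
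\end{Prop}
\begin{proof}
We first construct a universal family of vectors. Order the ground set colexicographically, and call an element \emph{redundant} if it is spanned in $\M$ by earlier elements. The other elements form a basis $B$. By Dickson's lemma there are finitely many circuits $C_t$, with largest elements $e_t$, such that every redundant $e$ equals $\pi e_t$ for some $t$ and $\pi\in\Inc$. Fix one such pair $(t,\pi)$ for each redundant $e$.

Let $R$ have one sort $(t,f)$, of arity $|V(C_t)|$, for each $t$ and each $f\in C_t\setminus\{e_t\}$. In the free $R$-module with basis $(g_b)_{b\in B}$, define recursively, for redundant $e=\pi e_t$,
\[
g_e=\sum_{f\in C_t\setminus\{e_t\}}x_{\pi V(C_t),(t,f)}\;g_{\pi f}.
\]
For a prime $P$, let $\calN(P)$ be the matroid of the $g_e$ over the fraction field of $R/P$. Independence of a given finite set is an open and closed condition on $P$. If $P\subseteq Q$, then $\calN(Q)\le\calN(P)$.

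Let $[n]$ contain all $V(C_t)$, and let $\M'$ be linear and ordered with $\M'_n=\M_n$. We claim that some spreadable prime $Q$ satisfies
\begin{equation}\label{eq:cover}
\M'\le\calN(Q)\qquad\text{and}\qquad\calN(Q)_n=\M_n .
\end{equation}
Take a representation $v$ of $\M'$. For each order-preserving bijection $\iota:V(C_t)\to I$, the set $\iota C_t$ is a circuit of $\M'$. So the equations
\[
v_{\iota e_t}=\sum_f z_{I,(t,f)}\,v_{\iota f}
\]
define an array $z$. By induction on $e$, the linear map $g_b\mapsto v_b$ sends $g_e(z)$ to $v_e$. For $e\subseteq[n]$, the vector $g_e(z)$ lies in the span of the $g_b$ with $b\subseteq[n]$, and the map is injective on this span because $\M'_n=\M_n$. Hence $P(z)$ satisfies \eqref{eq:cover}.

Each subarray of $z$ arises in the same way from a representation $e\mapsto v_{\pi e}$ of $\M'$. Since \eqref{eq:cover} is a closed condition, Lemma~\ref{Lem:ramsey} proves the claim.

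Now suppose that for every large $n$ there is a linear ordered $\M^{(n)}\not\le\M$ agreeing with $\M$ on $[n]$. Let $Q_n$ be given by the claim. A subsequence converges to a spreadable prime $Q$, and $\calN(Q)=\M$. By Lemma~\ref{Lem:ritt}, $Q\subseteq Q_n$ for some $n$. Then $\M^{(n)}\le\calN(Q_n)\le\calN(Q)=\M$, a contradiction.
\end{proof}

\begin{Thm}\label{Thm:basis}
Let $\Sigma$ be any set of graphs.
\begin{itemize}
\item[(i)] There is a finite $\Sigma_0\subseteq\Sigma$ such that, in every linear graph matroid limit, dependence of all graphs in $\Sigma_0$ implies dependence of all graphs in $\Sigma$.
\item[(ii)] The set of linear limits in which all graphs of $\Sigma$ are dependent has finitely many maximal members, and every member lies below one of them. The same holds with ``circuits'' in place of ``dependent''.
\item[(iii)] Every linear limit $\M$ has a finite set of circuits such that $\M$ is the unique maximal linear limit in which these graphs are dependent.
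\end{itemize}
The same statements hold for permutation-invariant matroids on $\binom{\NN}{h}$, and for two-sided bipartite limits, that is, finitary matroids on $\NN\times\NN$ invariant under row and column permutations.
\end{Thm}
\begin{proof}
Give the set of linear limits the topology whose basic open sets prescribe a finite restriction. It is compact, because linearity is defined through finite restrictions. By Proposition~\ref{Prop:local}, every $\M$ has a neighbourhood consisting of matroids $\le\M$.

The limits in which all of $\Sigma$ is dependent form a downward closed set, which is therefore open. Its complement is compact and is covered by the open sets ``$G$ is independent'', $G\in\Sigma$. A finite subcover gives (i). The two sets in (ii) are closed, so each is covered by the neighbourhoods of finitely many of its members. For (iii), apply (i) to the set of circuits of $\M$.

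The proof for $\binom{\NN}{h}$ is identical. A bipartite limit gives an ordered matroid on pairs, by sending $\{i<j\}$ to the entry $(i,j)$. Every bipartite graph has a copy in which all row indices precede all column indices. So this construction reflects $\le$, and Proposition~\ref{Prop:local} applies again.
\end{proof}

\begin{Rem}
Linearity is needed. Schmidt~\cite{Sch} showed that any set of $3$-connected $4$-regular graphs can be made into circuits of a matroidal family in which all other such graphs are independent.
\end{Rem}

\section{Prescribing Finitely Many Circuits}\label{sec:decide}

Let $\calC$ be a finite non-empty set of graphs. We consider two problems.
\begin{itemize}
\item[(P1)] Given $\calC$, is there a matroidal family having all graphs of $\calC$ among its circuits?
\item[(P2)] Given $\calC$ and $\rho$, is there a graph matroid limit of average rank at least $\rho$ having all graphs of $\calC$ among its circuits?
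\end{itemize}
Without some such side condition, a solution could be truncated to rank $\max_{C\in\calC}|C|$, which would leave only finitely many candidates.

\subsection{The Linear Case}

\begin{Thm}\label{Thm:decidable}
Problems \textup{(P1)} and \textup{(P2)} are decidable if the matroid is required to be linear, or linear in a given characteristic.
\end{Thm}
\begin{proof}
We run two searches in parallel.

The first runs through all $n$ large enough for $K_n$ to contain the graphs of $\calC$. It lists the permutation-invariant matroids on $K_n$ which have $\calC$ among their circuits, and whose circuits are all connected, respectively all of minimum degree greater than $\rho$. It tests each for representability, using the decidability of the theory of algebraically closed fields. If none is representable, it answers no. By König's lemma, this search stops exactly when there is no solution.

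The second enumerates the non-degenerate templates with $c=0$, respectively $d\ge\rho$. It answers yes if all graphs of $\calC$ are circuits of $\M(\calT)$. These tests are effective: over the computable algebraically closed field $k$, one can decide whether $X$ is irreducible and whether a given minor vanishes on a power of $X$. By Remark~\ref{Rem:template} and Theorem~\ref{Thm:structure}, this search stops exactly when there is a solution.
\end{proof}

\subsection{The General Case}

\begin{Thm}\label{Thm:undecidable}
Problem \textup{(P1)} is undecidable, and so is \textup{(P2)} with $\rho=3$. This holds even for inputs $\calC_0\cup\{G\}$, where $\calC_0$ is fixed and only the connected graph $G$ varies.
\end{Thm}

We defer the proof until we have built a matroidal family from a group.

By the Novikov--Boone theorem~\cite{Rot}, there is a finitely presented group $\Gamma$ with unsolvable word problem. Present $\Gamma$ as a semigroup on a finite alphabet $S$ containing a letter $1$ for the identity. After introducing letters for the prefixes of relations, we may assume that every relation has the form $st=u$ with $s,t,u\in S$. Two non-empty words are then equal in $\Gamma$ exactly when they are connected by replacements $st\leftrightarrow u$.

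\subsection{Gadgets and Diagrams}

Choose a large $N\ge20$ and distinct integers $n_s\in[N,6N/5]$ for $s\in S$.

\begin{Def}
An \emph{$s$-gadget} $H$ has an \emph{interior} $Y=\ZZ/n_s$ and two further vertices, its \emph{terminals}, called \emph{tail} and \emph{head}. Each $y\in Y$ is joined to $y\pm1$ and $y\pm2$. The tail is joined to $-4,\dots,4$. The head is joined to $0$ and to all $y\notin\{-4,\dots,4\}$. For $F\subseteq H$, put $\wt(F)=|F|-3|V(F)\cap Y|$.
\end{Def}

A gadget has $3n_s+1$ edges. Its interior vertices have degree at most $6$, its tail has degree $9$, and its head has degree at least $12$.

\begin{Lem}\label{Lem:gadget}
Let $H$ be a gadget and $F\subseteq H$.
\begin{itemize}
\item[(i)] We have $\wt(F)=1$ if $F=H$, and $\wt(F)=0$ if $F$ is empty or misses exactly one edge. Otherwise $\wt(F)\le-1$. If $F\ne\varnothing$ avoids both terminals, then $\wt(F)\le-2$.
\item[(ii)] If $H\setminus\{e\}=H'\setminus\{e'\}$ for a gadget $H'$ and edges $e\in H$, $e'\in H'$, then $H=H'$.
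\end{itemize}
\end{Lem}
\begin{proof}
(i) Let $Y'=V(F)\cap Y$. If $Y'=Y$, then $\wt(F)=1-|H\setminus F|$. Suppose $\varnothing\ne Y'\ne Y$. The interior is $4$-regular and $4$-edge-connected, so $Y'$ spans at most $2|Y'|-2$ edges. At most $|Y'|+1$ edges join $Y'$ to the terminals. Hence $\wt(F)\le-1$. If $F\neq\varnothing$ avoids the terminals, then $\wt(F)\le-|Y'|\le-2$.

(ii) The degrees in $H\setminus\{e\}$ identify tail, head and interior. If two interior vertices have only three interior neighbours, then $e$ joins them. Otherwise $e$ has a terminal end, which is the tail exactly when the tail has degree $8$. If some interior vertex has no terminal neighbour, it is the other end of $e$. If not, the other end is the vertex $0$, which we can locate as follows. The edges $\{y,y+1\}$ are those lying in two interior triangles, so the cyclic order is known. The neighbours of the tail form an arc of nine vertices, possibly with its centre missing, and $0$ is that centre.
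\end{proof}

\begin{Def}
A \emph{diagram} $D$ is a finite loopless directed multigraph with arcs labelled by $S$, identified with its set of arcs. It is \emph{balanced} if there is a \emph{potential} $g:V(D)\to\Gamma$ with $g(y)=g(x)s$ for every $s$-arc $x\to y$. Its \emph{expansion} $\widehat D$ is the graph obtained by replacing each $s$-arc by an $s$-gadget with the same tail and head and a new interior.

The \emph{excess} of a graph or diagram is $\ex(F)=|F|-3|V(F)|$. A non-empty $F$ is \emph{critical} if $\ex(F)=0$ and all its non-empty proper subsets have negative excess.
\end{Def}

We have $\ex(\widehat D)=\ex(D)$. The diagram can be recovered from its expansion. Its vertices are those of degree at least $8$, and deleting them leaves the interiors as components. Sizes and degrees then give the labels and directions.

\begin{Lem}\label{Lem:expand}
Let $\varnothing\ne T\subseteq\widehat D$, and let $D'$ be the set of arcs whose gadgets lie in $T$. If $D'=\varnothing$, then $\ex(T)\le-2$. Otherwise $\ex(T)\le\ex(D')$, and in case of equality $T$ contains either no edge or all but one edge of each remaining gadget.
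\end{Lem}
\begin{proof}
Apply Lemma~\ref{Lem:gadget}(i) to the identity $\ex(T)=\sum_H\wt(T\cap H)-3|V(T)\cap V(D)|$.
\end{proof}

It follows that the expansion of a critical diagram is critical. It also follows that a critical subgraph $T$ of $\widehat D$ equals $\widehat{D'}$, since $\widehat{D'}\subseteq T$ is non-empty and has excess at least $0$.

\subsection{The Matroidal Family of a Group}

Let $\calL$ be the set of graphs isomorphic to expansions of balanced critical diagrams.

\begin{Prop}\label{Prop:MGamma}
Call a graph dependent if it contains a member of $\calL$ or a subgraph of positive excess. This defines a matroidal family $\M_\Gamma$ of average rank $3$.
\end{Prop}
\begin{proof}
The minimal dependent graphs are the members of $\calL$, and those minimal graphs of positive excess which contain no member of $\calL$. They are connected, because excess is additive over components. They have minimum degree at least $4$, because deleting a vertex of degree at most $3$ does not lower the excess. Independent graphs on $n$ vertices have at most $3n$ edges. So it remains to verify circuit elimination.

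Let $C_1\ne C_2$ be minimal dependent graphs and let $e\in T=C_1\cap C_2$. Then
\[
\ex(C_1\cup C_2)=\ex(C_1)+\ex(C_2)-\ex(T)+3\big(|V(C_1)\cap V(C_2)|-|V(T)|\big).
\]
If this is at least $2$, then $(C_1\cup C_2)\setminus\{e\}$ has positive excess and we are done. Now $\ex(T)\le0$, and $\ex(T)\le-1$ if some $C_i$ lies in $\calL$. The only remaining case is therefore
\[
C_1=\widehat{D_1}\in\calL,\quad C_2=\widehat{D_2}\in\calL,\quad\ex(T)=-1,\quad V(C_1)\cap V(C_2)=V(T).
\]

Equality then holds in Lemma~\ref{Lem:expand} for both $D_i$. So, viewed in either $C_i$, the graph $T$ is a union of pieces, each a gadget or a gadget minus one edge. These pieces are determined by $T$ alone: the terminals are the vertices of degree at least $8$, and the interiors are the components of the rest. The number of edges shows whether a piece is complete. By Lemma~\ref{Lem:gadget}(ii), an incomplete piece would have the same missing edge in $C_1$ and in $C_2$. That edge would lie in $T$, which is absurd.

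Hence $T=\widehat{D'}$ for a common subdiagram $D'$. Since $V(C_1)\cap V(C_2)=V(T)$, the graph $C_1\cup C_2$ is the expansion of the diagram $D$ obtained by gluing $D_1$ and $D_2$ along $D'$. Each component of $D'$ has negative excess and $\ex(D')=-1$, so $D'$ is connected. The potentials of $D_1$ and $D_2$ therefore differ on $D'$ by left multiplication with a constant. Thus $D$ is balanced.

Let $a$ be the arc whose gadget contains $e$. As $\ex(D)=1$, the diagram $D\setminus\{a\}$ has excess at least $0$. Take a minimal non-empty subset of it with excess at least $0$. This subset is critical, because deleting an arc lowers the excess by at most one. It is balanced, so its expansion is a member of $\calL$ inside $(C_1\cup C_2)\setminus\{e\}$.
\end{proof}

\subsection{Forcing the Relations}

Let $\calC_0$ consist of the following graphs.
\begin{itemize}
\item[(C1)] $K_7$ with a new vertex of degree $4$.
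\item[(C2)] For each $s$: $K_7$ with an $s$-gadget between two of its vertices.
\item[(C3)] For each $s$: $K_7$ with four $s$-gadgets from one of its vertices to one new vertex.
\item[(C4)] The expansion of six parallel $1$-arcs.
\item[(C5)] For each relation $st=u$: the expansions of the diagrams with $a$ arcs $x\xrightarrow{u}z$, $b$ arcs $x\xrightarrow{s}y$ and $c$ arcs $y\xrightarrow{t}z$, where $(a,b,c)$ is $(5,4,0)$, $(5,3,1)$ or $(1,5,3)$.
\end{itemize}

For a word $w=s_1\cdots s_m$, take a directed path $x_0\to\dots\to x_m$ labelled by $w$ and a $1$-arc $x_0\to x_m$. Let $D_w^{\mu}$ be obtained by replacing each arc by a bundle of $\mu$ parallel copies. For $m\ge2$, let $G_w$ be the expansion of $D_w^3$ with one further $1$-arc $x_0\to x_m$.

\begin{Lem}\label{Lem:yes}
The graphs in $\calC_0$ are circuits of $\M_\Gamma$. If $w\ne1$ in $\Gamma$, then so is $G_w$.
\end{Lem}
\begin{proof}
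The diagrams in (C4) and (C5) are balanced and critical.

Let $T$ be a subgraph of a graph in (C1)--(C3), and put $W=V(T)\cap V(K_7)$. The term $|T\cap K_7|-3|W|$ of $\ex(T)$ is negative unless $W=\varnothing$ or $T\supseteq K_7$, when it is zero. By Lemma~\ref{Lem:gadget}(i), the other edges and vertices contribute at most $1$, with equality only if $T$ contains all edges outside $K_7$. So only the whole graph has positive excess. It has at most $24N/5+8<6N$ vertices, whereas a member of $\calL$ contains at least six gadgets. Hence it is a circuit.

Let $w\ne1$. We have $\ex(G_w)=1$. A non-empty subdiagram that omits a whole bundle has excess at most $-2$. Any other proper subdiagram is unbalanced and has excess at most $0$. By Lemma~\ref{Lem:expand} and the remarks after it, no proper subgraph of $G_w$ has positive excess or lies in $\calL$.
\end{proof}

\begin{Lem}\label{Lem:no}
Let $\M$ be a graph matroid limit having $\calC_0$ among its circuits. Suppose that $\M$ is a matroidal family or has average rank at least $3$. If $w=1$ in $\Gamma$, then $G_w$ is not a circuit of $\M$.
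\end{Lem}
\begin{proof}
By (C1), $K_7$ is independent. In a matroidal family, disjoint unions of copies of $K_7$ are then independent, and they have three edges per vertex. So the average rank is at least $3$ in both cases. By (C1) again, Lemma~\ref{Lem:growth} holds with $\rho=3$ and $\kappa=7$.

\medskip\noindent\textbf{Free attachments.}
Let $K_7\cup A$ be a proper subgraph of a graph in (C2) or (C3), with $A\cap K_7=\varnothing$. Let $G$ be a graph avoiding the vertices of $A$ outside $K_7$. We claim that
\begin{equation}\label{eq:free}
\rk(G\cup A)=\rk(G)+|A|.
\end{equation}
Indeed, $K_7\cup A$ is independent. Join each vertex of $G$ outside $K_7$ to three vertices of $K_7$. By Lemma~\ref{Lem:growth}, the result is independent, and its edges outside $A$ span $G$.

\medskip\noindent\textbf{A matroid on diagrams.}
For a diagram $D$, put
\[
r(D)=|D|-\big(|\widehat D|-\rk\widehat D\big).
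\]
Restrict $\M$ to $\widehat D$ and contract all but one edge of every gadget. By \eqref{eq:free} for (C2), the resulting matroid on the arcs of $D$ has rank function $r$. If $\widehat D$ is a circuit of $\M$, then $D$ is a circuit for $r$. By \eqref{eq:free} for (C3), three parallel $s$-arcs from an old vertex to a new one raise $r$ by $3$.

\medskip\noindent\textbf{Rewriting.}
For a word $w$ of length $m$, put $\lambda(w)=r(D^5_w)-3(m+1)$. Let $w'$ arise from $w$ by a replacement $u\to st$, at a $u$-bundle from $x$ to $z$. Form $D^+$ from $D_w^5$ by adding a new vertex $y$, five $s$-arcs $x\to y$ and five $t$-arcs $y\to z$.

Three of the new $s$-arcs raise the rank by $3$. The remaining new arcs are then spanned, by the circuits $(5,4,0)$ and $(5,3,1)$ of (C5). So $r(D^+)=r(D_w^5)+3$. Deleting the $u$-bundle from $D^+$ leaves $D_{w'}^5$, and the deleted arcs are spanned by the circuits $(1,5,3)$. So $r(D^+)=r(D_{w'}^5)$. Hence $\lambda(w)=\lambda(w')$, and $\lambda(w)$ depends only on the value of $w$ in $\Gamma$.

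For the one-letter word $1$, the diagram consists of ten parallel $1$-arcs and has rank $5$ by (C4). Thus $\lambda(1)=-1$. If $w=1$ in $\Gamma$, it follows that
\[
r(D_w^3)\le r(D_w^5)=3(m+1)-1<|D_w^3|.
\]
So the expansion of $D_w^3$ is a dependent proper subgraph of $G_w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:undecidable}]
Given a word $w$, append letters $1$ until its length is at least $2$, and compute $G_w$. By Proposition~\ref{Prop:MGamma} and Lemmas~\ref{Lem:yes} and~\ref{Lem:no}, the answer to either problem for $\calC_0\cup\{G_w\}$ is yes exactly when $w\ne1$ in $\Gamma$.
\end{proof}

\begin{Cor}
It is undecidable whether a given permutation-invariant matroid on $K_n$ extends to a matroidal family.
\end{Cor}
\begin{proof}
An instance of (P1) reduces to finitely many instances of this problem, one for each permutation-invariant matroid having $\calC$ among its circuits on a fixed large enough $K_n$.
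\end{proof}

\end{document}
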